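# On the Number of Inequalities Needed to Approximate the Cardinality Constrained Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cardinality constrained knapsack polytope is the convex hull of the points of $[0,1]^n$ that satisfy one knapsack inequality and have at most $K$ positive components. De Farias and Nemhauser proposed to work with this polytope in the space of the continuous variables. We ask how many inequalities in that space are needed to approximate it within a factor $1+\varepsilon$. For nonnegative knapsack coefficients, we show that $n^{O(1/\varepsilon)}$ inequalities always suffice. By contrast, the 0-1 knapsack polytope is known to require superpolynomially many for every small fixed $\varepsilon$. Our exponent is optimal up to a constant factor: for small $\varepsilon$ and sufficiently large $n$, some instances require $n^{(1-o(1))/\varepsilon}$ inequalities, even if the usual auxiliary 0-1 variables are allowed. These instances have $K$ slightly below $1/\varepsilon$, whereas $2n+2$ inequalities suffice when $K\ge 1/\varepsilon$. We also show that, for fixed $\varepsilon$, linearly many inequalities suffice when $K=2$, while for $K=3$ the worst-case exponent of $n$ is already $\varepsilon^{-1+o(1)}$.

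*Keywords:* mixed-integer programming, knapsack problem, cardinality constraint, approximate formulation

## 1 Introduction

Let $N=\{1,\dots,n\}$, and let $S$ be the set of points $x\in\mathbb R^n$ such that

$$\sum_{j\in N}a_jx_j\le b, \tag{1}$$

$$x \text{ has at most } K \text{ positive components}, \tag{2}$$

$$0\le x_j\le 1,\quad j\in N. \tag{3}$$

Maximizing a linear function $cx$ over $S$ is the *cardinality constrained knapsack problem* (CCKP) of de Farias and Nemhauser [6]. We write $PS=\operatorname{conv}(S)$, and we call $a_j$ the *weight* of $j$. Throughout the paper we assume, as in [6], that:

1. $b>0$ and $0\le a_j\le b$ for all $j\in N$;
2. $K$ is an integer with $2\le K\le n-1$.

The condition $a_j\le b$ can always be obtained by scaling $x_j$. Nonnegativity is a real restriction.

The approach of [6] is to leave auxiliary variables out of the model and to cut with inequalities valid for $PS$. Several families of facets are derived there, together with a characterization of the instances in which (1), (3), and

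$$\sum_{j\in N}x_j\le K \tag{4}$$

describe $PS$. Since CCKP is NP-hard [6], a tractable exact description cannot be expected in general. We ask how many cuts this approach needs in order to guarantee a prescribed accuracy for all objective functions.

An *$\varepsilon$-formulation* of $PS$ is a system of linear inequalities in $x$ whose solution set $Q$ satisfies $PS\subseteq Q\subseteq(1+\varepsilon)PS$. Let $f(PS,\varepsilon)$ be the least number of inequalities in such a system. Because $PS$ is down-monotone, a set $Q\subseteq\mathbb R^n_+$ lies in $(1+\varepsilon)PS$ iff $cx\le1+\varepsilon$ on $Q$ for every $c\ge0$ with $\max_{PS}cx=1$. We call such a vector $c$ *normalized*. Our main result is the following.

**Theorem 1** *(a) There is an absolute constant $\kappa$ such that $f(PS,\varepsilon)\le n^{\kappa/\varepsilon}$ for all $0<\varepsilon\le1$ and all instances satisfying Assumptions 1 and 2.*

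*(b) If $\varepsilon$ is sufficiently small and $n$ is sufficiently large in terms of $\varepsilon$, then some instance with only three distinct weights has $f(PS,\varepsilon)\ge n^{(1-O(\varepsilon^{1/3}))/\varepsilon}$.*

For the 0-1 knapsack polytope the analogue of (a) is false. Bienstock [3] gave approximate formulations of that polytope that have polynomial size for fixed $\varepsilon$ and use additional variables; see also Pritchard [13]. Bienstock and McClosky [4] asked whether the additional variables can be avoided. Faenza and Sanità [8] showed that they cannot: for every small fixed $\varepsilon$, $n^{\Omega(\sqrt n)}$ inequalities may be needed. They also proved that $(O(\varepsilon^{-1}\log(n/\varepsilon)))^n$ inequalities suffice for any down-monotone polytope. We know of no better previous bound for $PS$.

On the algorithmic side, Bai and Cardonha [1] gave a fully polynomial approximation scheme for a generalization of CCKP. Such schemes also exist for the 0-1 knapsack problem with a cardinality constraint [5, 11]. As [8] shows, an approximation scheme does not imply a small formulation in the original variables.

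The main step toward (a) is a statement about CCKP itself. When $K\le1/\varepsilon$, one can allow unlimited copies of all but $O(1/\varepsilon)$ suitably chosen variables, and the optimal value grows by a factor of at most $1+5\varepsilon$.

We write $e_j$ for a unit vector, $\mathbf 1_T$ for the incidence vector of $T\subseteq N$, and $x(T)=\sum_{j\in T}x_j$. Except in explicit instances, we scale (1) so that $b=1$.

In Section 2 we bound the gap left by (1), (3), and (4). In Section 3 we prove the statement on unlimited copies. In Section 4 we deduce Theorem 1(a) and a linear bound for $K=2$. In Section 5 we prove Theorem 1(b) and a lower bound for $K=3$. Section 6 lists some open questions.

## 2 The Trivial Inequalities

In this section we show that the trivial inequalities suffice when $K$ is large. Let $c$ be normalized, and let $\Lambda$ be the maximum of $cx$ subject to (1), (3), and (4). Let $\lambda,\mu\ge0$ be optimal dual multipliers of (1) and (4), so that

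$$\Lambda=\lambda+K\mu+\sum_{j\in N}\max\{0,\,c_j-\lambda a_j-\mu\}. \tag{5}$$

The next proof rounds a vertex with two fractional components, a standard device [5]. These vertices are described in [6, Proposition 8].

**Proposition 1** *We have $\Lambda-1\le\mu$ and $\Lambda-1\le 1/(K+2\sqrt K)$. Hence $f(PS,\varepsilon)\le2n+2$ whenever $K+2\sqrt K\ge1/\varepsilon$.*

**Proof** Let $x$ be an optimal vertex. If $x\in S$, then $\Lambda=1$. Otherwise $x$ has more than $K$ positive components, of which at most two are fractional. Thus it has $K-1$ components equal to 1 and two fractional components $x_u=1-\theta$ and $x_v=\theta$, with $a_u<a_v$. By complementary slackness, $c_j=\lambda a_j+\mu$ for $j\in\{u,v\}$.

Changing $(x_u,x_v)$ to $(1,0)$ gives a point of $S$ and loses at most $\theta\lambda$. Changing it to $(0,\theta+(1-\theta)a_u/a_v)$ gives a point of $S$ with the same total weight and loses at most $(1-\theta)\mu$. So $\Lambda-1\le\min\{\theta\lambda,(1-\theta)\mu\}$, and

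$$\Lambda\ge\lambda+K\mu\ge(\Lambda-1)\Big(\frac1\theta+\frac K{1-\theta}\Big)\ge(\Lambda-1)(1+\sqrt K)^2. \qquad\square$$

**Example 1** Let $b=K$ and $n\ge2K$. Let $N$ consist of an index $v$ of weight $K$, a set $Z$ of $K-1$ indices of weight 0, and a set $E$ of $n-K$ indices of weight 1. For an integer $1\le r<K$ and a set $T\subset E$ with $|T|=K-r$, consider

$$Kx_v+x(T)+r\sum_{j\ne v}x_j\le K+r(K-1). \tag{6}$$

This is one of the lifted cover inequalities of [6, Proposition 12]. Its validity can also be seen directly. If $x_v=0$, the left side is at most $K-r+rK$. If $x_v>0$, the first two terms add up to at most $K$, and the last is at most $r(K-1)$.

The point

$$x^T=\mathbf 1_T+\frac rK(e_v+\mathbf 1_Z)$$

satisfies (1), (3), and (4). At this point the left side of (6) is $1+\varepsilon_r$ times the right side, where

$$\frac1{\varepsilon_r}=\frac Kr+\frac{K^2}{K-r}. \tag{7}$$

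For $K\ge3$ and $r=\lceil\sqrt K\rceil$, this equals $K+2\sqrt K+O(1)$. So the denominator in Proposition 1 is best possible up to an additive constant. □

## 3 Relaxing the Upper Bounds

In this section we show that few of the bounds $x_j\le1$ matter for a given objective function.

**Definition** *Let $B\subseteq N$. A $B$-solution is a vector $z\in\mathbb R^n_+$ with $az\le1$, $\sum_{j\in N}\lceil z_j\rceil\le K$, and $z_j\le1$ for all $j\in B$.* □

Thus each index outside $B$ has unlimited copies, and every copy used counts toward $K$.

**Theorem 2** *If $K\le1/\varepsilon$ and $c$ is normalized, there is a set $B$ of $O(1/\varepsilon)$ indices such that $cz\le1+5\varepsilon$ for every $B$-solution $z$. The implied constant is absolute.*

The proof has three steps. We first form classes of indices within which rounding is cheap. We then penalize additional copies just enough to make them useless. Finally, we show that only $O(1/\varepsilon)$ penalties are significant.

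Throughout the section, let $\delta=\varepsilon K\le1$ and

$$U=\{j:c_j>\lambda a_j+\mu\},\qquad t_j=\max\{0,\ \lambda a_j+\mu-c_j\}.$$

Complementary slackness gives $|U|\le K$, and (5) gives $\mu\le\Lambda/K\le2/K$. If $z\ge0$, $az\le1$, $z(N)\le K$, and $z_j\le1$ on $U$, then (5) implies

$$cz\le\Lambda-\mu(K-z(N))-tz. \tag{8}$$

For such $z$, Proposition 1 therefore gives

$$cz\ge1\ \Rightarrow\ tz\le1/K. \tag{9}$$

### 3.1 Classes

Let $W_s=2^s/K$. We divide the indices $j\notin U$ with $t_j<\mu$ into *groups*. Group $G_0$ contains those with $a_j\le W_0$. For $s\ge1$, group $G_s$ contains those with $W_s/2<a_j\le W_s$. We consider only nonempty groups, so $W_s<2$.

The *classes* of $G_0$ are the sets on which $\lfloor a_j/\varepsilon\rfloor$ is constant.

For $s\ge1$ and $j\in G_s$, we have $0<c_j/a_j-\lambda<4/(KW_s)$. We divide $G_s$ into at most $5/\delta$ *bands* according to the value of

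$$\lfloor(c_j/a_j-\lambda)W_s/\varepsilon\rfloor,$$

and we call a band higher when this value is larger. In each band we *reserve* the $\lceil2/W_s\rceil$ heaviest indices, or all of them if there are fewer. An unreserved index is *dominated* if some unreserved index in a higher band of the same group is at least as heavy. The indices of a band that are neither reserved nor dominated form a *class*.

Each group has at most $5/\delta$ classes, and the weights of these classes span pairwise disjoint closed intervals. Let $F$ be the union of all classes. Let $B_0$ consist of $U$ and the reserved indices. Then

$$|B_0|\le K+\sum_{s\ge1}\frac5\delta\cdot\frac4{W_s}\le\frac{21}\varepsilon. \tag{10}$$

**Lemma 1** *Let $B\supseteq B_0$. If some $B$-solution has value greater than 1, then some optimal $B$-solution has its support in $B_0\cup F$.*

**Proof** By fixing the ceilings of an optimal $B$-solution as upper bounds and passing to a vertex, we obtain an optimal $z$ with at most one nonintegral component. If $z_j>0$ for some $j\notin U$ with $t_j\ge\mu$, then (8) gives

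$$cz\le\Lambda-\mu(\lceil z_j\rceil-z_j)-\mu z_j\le\Lambda-\mu\le1,$$

a contradiction.

Suppose $z_j>0$ for a dominated $j\in G_s$. Some higher band has $\lceil2/W_s\rceil$ reserved indices, all at least as heavy as $j$. At most $\lceil2/W_s\rceil$ components of $z$ in $G_s$ are positive, and $z_j$ is one of them. So $z_p=0$ for one of these reserved indices $p$. Let $\zeta=z_j-\lceil z_j\rceil+1\in(0,1]$. Decreasing $z_j$ by $\zeta$ and setting $z_p=\zeta a_j/a_p$ gives a strictly better $B$-solution, again a contradiction. □

### 3.2 Penalties

Let $\mathcal C$ be the partition of $N$ into the classes and the singletons $\{j\}$, $j\notin F$. A *split solution* is a pair $(x,w)\in[0,1]^n\times\mathbb R^n_+$ with $w_j=0$ for $j\notin F$ and

$$a(x+w)\le1,\qquad\sum_{C\in\mathcal C}\lceil x(C)+w(C)\rceil\le K. \tag{11}$$

Here $x$ represents first copies and $w$ represents additional ones. The split solutions form a finite union of polytopes. Each polytope is obtained by imposing $x(C)+w(C)\le k_C$ for nonnegative integers $k_C$ with sum at most $K$. Let $V$ be the maximum of $cx$ over the split solutions with $w=0$.

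**Lemma 2** $1\le V\le1+\varepsilon$.

**Proof** The first inequality is clear. For the second, fix optimal integers $k_C$, and let $x$ be an optimal vertex of the corresponding polytope with $w=0$. If a constraint $x(C)\le k_C$ is tight and contains a fractional component, it contains at least two. Counting tight constraints shows that either $x$ has at most one fractional component, or it has exactly two, $x_u$ and $x_v$, which lie in one class and add up to 1. In the first case $x\in S$.

In the second case, suppose first that $u,v\in G_0$. Set the component with the larger objective coefficient to 1 and the other to 0. The value does not decrease, and the total weight is at most $1+\varepsilon$. Dividing by $1+\varepsilon$ gives a point of $S$.

Now suppose $u,v\in G_s$ with $s\ge1$ and $a_u\le a_v$. Add $x_ua_u/a_v$ to $x_v$ and set $x_u$ to 0. This gives a point of $S$, and the loss is at most $a_u\,|c_u/a_u-c_v/a_v|\le\varepsilon$. □

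For $d\in\mathbb R^F$, let $V(d)$ be the maximum of $cx+dw$ over all split solutions. This function is the maximum of finitely many affine functions, and $V(0)=V$. Among the vectors with $0\le d_j\le c_j$ for all $j\in F$ and $V(d)=V$, fix one that maximizes $\sum_jd_j$. The *penalty* of $j\in F$ is $\pi_j=c_j-d_j$. We call a split solution *optimal* if $cx+dw=V$.

**Lemma 3** *Let $q$ belong to a class $C$, and suppose $\pi_q>0$. There are an optimal split solution $(x^q,w^q)$ and an affine function $\ell_q$ with slope in $[0,2]$ such that $\ell_q(a_q)=d_q$ and, for all $j\in C$,*

$$d_j\le\ell_q(a_j),\qquad\text{and}\qquad c_j>\ell_q(a_j)\ \Rightarrow\ x^q_j=1.$$

**Proof** Some optimal split solution has $w_q>0$, since otherwise $d_q$ could be increased slightly. Consider the linear program over a polytope of the union that contains this solution. Let $\sigma$ and $\tau$ be optimal multipliers of the weight constraint and of the constraint for $C$. All terms of the dual objective are nonnegative, so $0\le\sigma\le V\le2$. For $\ell_q(\alpha)=\sigma\alpha+\tau$, the claims follow from dual feasibility and complementary slackness. □

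The next lemma limits the number of inferior first copies in an optimal split solution.

**Lemma 4** *Let $(x,w)$ be an optimal split solution. Let $l,r\in F$ with $g=|a_r-a_l|>0$, and let $L$ be the affine function through $(a_l,d_l)$ and $(a_r,d_r)$. Let $P\subseteq F$, and suppose that every $j\in P$ has $x_j=1$, has $a_j$ between $a_l$ and $a_r$, and has $c_j<L(a_j)$. Then:*

*(i) $\sum_{j\in P}(L(a_j)-c_j)\le2g$;*

*(ii) if $P\cup\{l\}$ lies in one class, then $\sum_{j\in P}|a_j-a_l|<g$.*

**Proof** (i) Set $x_j=0$ on $P$. Add $m$ to $w_r$ and $|P|-m$ to $w_l$, where $m\in[0,|P|]$ is chosen to preserve the total weight. The value increases by the sum in (i). Now round $m$ to an adjacent integer, in a direction that does not decrease the value. The result satisfies the second condition of (11) and has weight at most $1+g$. Dividing it by $1+g$ gives a split solution. Hence the increase is at most $gV\le2g$.

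(ii) Otherwise there are $\theta_j\in[0,1]$ with $\sum_{j\in P}\theta_j|a_j-a_l|=g$. Since $|a_j-a_l|\le g$, we have $\theta(P)\ge1$. Decrease each $x_j$, $j\in P$, by $\theta_j$. Add 1 to $w_r$ and $\theta(P)-1$ to $w_l$. The total weight is unchanged, and exactly one unit passes from the class of $l$ to the class of $r$. So (11) still holds. The value increases by $\sum_{j\in P}\theta_j(L(a_j)-c_j)>0$, a contradiction. □

### 3.3 Counting the Significant Penalties

Let

$$A_s=\{j\in F\cap G_s:\ \pi_j>\delta t_j+\varepsilon W_s\}.$$

To bound $|A_s|$ we combine Lemma 4 with two classical ideas. These are the merging of convex hulls along common tangents [12], and the trade-off between length and change of slope in the approximation of convex curves [7].

**Proposition 2** $|A_s|=O(2^{-s/3}/\varepsilon)$, *with an absolute implied constant.*

**Proof** Assume $A_s\ne\emptyset$, and put $W=W_s$, $\eta=\varepsilon W$, and $k=2/W$. In any split solution, at most $k$ indices of $G_s$ have $x_j=1$. Let $M\le5/\delta$ be the number of classes that meet $A_s$. Then

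$$kM\le10\cdot2^{-s}/\varepsilon. \tag{12}$$

We represent each $j\in A_s$ by the point $(a_j,d_j)$.

*Chains.* Take a binary tree of depth $\lceil\log_2M\rceil$ whose leaves are these $M$ classes, in order of weight. For a node $I$, let $H_I$ be the upper concave envelope of the points of $A_s$ in its classes. Let $g_I$ be the length of the interval spanned by their weights. By Lemma 3, every point lies on the envelope of its leaf.

Let $I$ be an internal node, and let $L$ be the affine function that agrees with $H_I$ between the intervals of its two children. Let $l$ be a rightmost point of the left child on $L$, and let $r$ be a leftmost point of the right child on $L$. A point on the envelope of a child fails to lie on $H_I$ exactly when its weight is strictly between $a_l$ and $a_r$. It is then strictly below $L$. These points form the two *inner chains* of $I$. The chain from the left child is ordered by increasing weight, and the chain from the right child by decreasing weight.

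For the points on the envelope of the root, take $L(\alpha)=\lambda\alpha+\mu$, and choose one of them, $l$, that minimizes $L(a_l)-d_l$. Those with weight at least $a_l$, in increasing order, form a *root chain*. The others, in decreasing order, form a second root chain.

The chains partition $A_s$. For each chain, let $h=L-H$, where $H$ is the envelope on which the chain lies. Along the chain, $h$ is nonnegative, convex, and nondecreasing. We write $h_j=h(a_j)$.

An *arc* is a nonempty intersection of a chain and a class. Follow a class from its leaf to the root. If some but not all of its remaining points enter an inner chain at a node, then the class contains the point $l$ or $r$ of that node. Also, at most one class meets both root chains. Hence there are at most $M+2(M-1)+1\le3M$ arcs.

Below we treat chains ordered by increasing weight. The other chains are handled by reversing the weight axis, since Lemma 4 allows either order of $a_l$ and $a_r$.

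*Leaders.* We partition each arc as follows. Let $q$ be its first unassigned point, breaking ties arbitrarily, and call $q$ a *leader*. Let $P_q$ consist of all unassigned points $j$ of the arc with $c_j>\ell_q(a_j)$. Assign these points and repeat.

The set $P_q$ contains $q$ and all unassigned points of the same weight. So successive leaders have strictly increasing weights. By Lemma 3, $x^q_j=1$ on $P_q$, and therefore $|P_q|\le k$. The first two leaders of all the arcs account for at most $6kM$ points, which is within the claimed bound by (12).

Call the other leaders *regular*. For a leader $q$ that is not first in its arc, let $q'$ be the preceding leader, and put

$$u_q=a_q-a_{q'},\qquad m_q=(h_q-h_{q'})/u_q\ge0.$$

Let $q$ be regular. The line $\ell_{q'}$ passes through $q'$ and lies on or above the leader preceding $q'$. So $L-\ell_{q'}$ has slope at least $m_{q'}$. Every $j\in P_q$ was left unassigned by $q'$, which means that $c_j\le\ell_{q'}(a_j)$. Consequently,

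$$L(a_j)-c_j\ \ge\ h_{q'}+m_{q'}(a_j-a_{q'})\ \ge\ h_{q'}\qquad(j\in P_q). \tag{13}$$

Taking $j=q$ and using $\pi_q>\eta$, we obtain

$$m_q\ge m_{q'}+\eta/u_q. \tag{14}$$

Moreover, $\ell_{q'}-\ell_q$ is at most 0 at $a_{q'}$ and exceeds $\eta$ at $a_q$. Its slope has absolute value at most 2, so $u_q\ge\eta/2$.

*Inner chains.* Consider an inner chain of a node $I$, and let $q$ be a regular leader in it. Since $h_{q'}>0$, (13) and Lemma 4(i) give

$$|P_q|\,h_{q'}\le2g_I. \tag{15}$$

To the right of $a_{q'}$, the line through the points $q'$ and $r$ lies strictly above $L-h_{q'}$. By (13), Lemma 4(ii) applies with $q'$ in place of $l$. All members of $P_q$ have weight at least $a_q$, so

$$|P_q|\,u_q\le g_I. \tag{16}$$

Fix an integer $p\ge-1$, and list in order the regular leaders of the whole chain that satisfy $2^p\eta\le u_q<2^{p+1}\eta$. By (14) and the convexity of $h$, the $\nu$th of them has $m_q\ge\nu2^{-p-1}$, and hence $h_q-h_{q'}\ge\nu\eta/2$. Summing these increments shows that the $(\nu+1)$st has $h_{q'}\ge\nu^2\eta/4$.

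Let $\Gamma=g_I/\eta$ and $D=\min\{k,2^{-p}\Gamma\}\le2\Gamma$. By (15) and (16), the sets $P_q$ of the listed leaders have total size at most

$$D+\sum_{\nu\ge1}\min\Big\{D,\frac{8\Gamma}{\nu^2}\Big\}\le D+2\sqrt{8D\Gamma}\le8\sqrt{D\Gamma}\le8\,k^{1/3}\,\Gamma^{2/3}\,2^{-p/6}.$$

The first step bounds the sum by an integral, and the last uses $D\le k^{2/3}(2^{-p}\Gamma)^{1/3}$. Summing over $p$ gives $O(k^{1/3}(g_I/\eta)^{2/3})$ for the chain.

At depth $i$ there are at most $2^i$ nodes, and their intervals are disjoint subintervals of $[0,W]$. By concavity, the sum of $g_I^{2/3}$ over these nodes is at most $2^{i/3}W^{2/3}$. Thus, by (12), the regular leaders of all inner chains account for

$$O\big((kM)^{1/3}(W/\eta)^{2/3}\big)=O(2^{-s/3}/\varepsilon)$$

points.

*Root chains.* Here $L(a_j)-c_j=t_j$. Let $q$ be regular. The vector $z=x^q+w^q$ satisfies $cz\ge V\ge1$, so (9) and (13) give $|P_q|h_{q'}\le1/K$. Together with $|P_q|\le2/W$, this yields

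$$|P_q|\le\frac3{Kh_{q'}+W}.$$

By (13) and the definition of $A_s$, we have $h_q=t_q+\pi_q\ge(1+\delta)h_{q'}+\varepsilon W$. Equivalently,

$$Kh_q+W\ge(1+\delta)(Kh_{q'}+W).$$

So the $\nu$th regular leader of the chain has $|P_q|\le(3/W)(1+\delta)^{1-\nu}$. These bounds add up to at most $6/(\delta W)=6\cdot2^{-s}/\varepsilon$. □

**Proof of Theorem 2** Let $B=B_0\cup\bigcup_sA_s$. By (10) and Proposition 2, $|B|=O(1/\varepsilon)$. We may assume that some $B$-solution has value greater than 1. Let $z$ be an optimal one as in Lemma 1.

Put $x_j=\min\{z_j,1\}$ and $w=z-x$. Then $(x,w)$ is a split solution, and $w$ is supported on $F-B$. For $j\in G_s\cap(F-B)$ we have

$$\pi_j\le\delta t_j+\varepsilon W_s\le\delta t_j+\varepsilon(2a_j+1/K).$$

By Lemma 2 and (9),

$$cz=cx+dw+\pi w\le V+\delta\,tz+\varepsilon\big(2az+z(N)/K\big)\le1+5\varepsilon. \qquad\square$$

## 4 Formulations of Polynomial Size

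In this section we turn Theorem 2 into a family of cuts. Apart from a few exceptional indices, the coefficients of each cut will be a nondecreasing function of the weights. We round the data to a grid, as is customary in approximation schemes; compare [8, 11].

Let $\mathcal D$ consist of the numbers $((1+\varepsilon)^i-1)/K$, $i=0,1,\dots$, up to and including the first that is at least 1. Its size is $\Delta=O(\varepsilon^{-1}\log K)$. Let $\bar a_j$ be $a_j$ rounded up to $\mathcal D$.

For an integer $m\ge0$, let $\mathcal F_m$ be the set of vectors $\gamma\in\mathcal D^n$ for which some nondecreasing $\varphi:\mathcal D\to\mathcal D$ satisfies $\gamma_j=\varphi(\bar a_j)$ for all but at most $m$ indices. There are at most $4^\Delta$ such functions, so

$$|\mathcal F_m|\le\min\{(n\Delta+1)^m4^\Delta,\ \Delta^n\}. \tag{17}$$

**Proposition 3** *Let $\varepsilon\le1/12$. Suppose that for every normalized $c$ there is a set $B$ with $|B|\le m$ such that all $B$-solutions satisfy $cz\le1+5\varepsilon$. Then $x\ge0$, (4), and*

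$$\gamma x\le\max\{\gamma x':x'\in S\},\qquad\gamma\in\mathcal F_m, \tag{18}$$

*form a $12\varepsilon$-formulation of $PS$.*

**Proof** All these inequalities are valid. Let $c$ be normalized, with associated set $B$. Since $e_j\in S$, we have $c_j\le1$. Let $\underline c_j$ be $c_j$ rounded down to $\mathcal D$. Then

$$\bar a_j\le(1+\varepsilon)a_j+\varepsilon/K,\qquad c_j\le(1+\varepsilon)\underline c_j+\varepsilon/K.$$

Define $\varphi(\alpha)=\max\{\underline c_p:p\notin B,\ \bar a_p\le\alpha\}$, where an empty maximum is 0. Put $\gamma_j=\underline c_j$ on $B$ and $\gamma_j=\varphi(\bar a_j)$ elsewhere. Then $\gamma\in\mathcal F_m$ and $\gamma\ge\underline c$.

Let $x'\in S$. Simultaneously for all $j\notin B$, move the amount $x'_j$ to an index $p\notin B$ that attains $\varphi(\bar a_j)$. The resulting vector $z$ satisfies

$$\sum_j\lceil z_j\rceil\le K,\qquad az\le\bar ax'\le1+2\varepsilon,\qquad cz\ge\gamma x'.$$

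Thus $z/(1+2\varepsilon)$ is a $B$-solution, and the right side of (18) is at most $(1+2\varepsilon)(1+5\varepsilon)$. Every solution $x$ of the system therefore satisfies

$$cx\le(1+\varepsilon)\gamma x+\varepsilon\le(1+\varepsilon)(1+2\varepsilon)(1+5\varepsilon)+\varepsilon\le1+12\varepsilon. \qquad\square$$

**Proof of Theorem 1(a)** It suffices to show that $f(PS,12\varepsilon)\le n^{O(1/\varepsilon)}$ for $\varepsilon\le1/12$. By Proposition 1 we may assume $K\le1/\varepsilon$. Theorem 2 then allows $m=O(1/\varepsilon)$ in Proposition 3, and $\Delta=O(\varepsilon^{-1}\log(1/\varepsilon))$.

If $n\ge1/\varepsilon$, the first bound in (17) is $n^{O(1/\varepsilon)}$. If $n<1/\varepsilon$, the second is $(1/\varepsilon)^{O(n)}\le n^{O(1/\varepsilon)}$, because $\xi/\ln\xi$ is increasing for $\xi\ge3$. □

When $K\le1/\varepsilon$, each right side in (18) can be computed by solving at most $n^K$ continuous knapsack problems. Hence, for fixed rational $\varepsilon$ and rational data, the formulation can be written down in polynomial time.

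Proposition 3 also gives

**Corollary 1** *If $K=2$ and $0<\varepsilon\le1$, then $f(PS,\varepsilon)\le2^{O(1/\varepsilon)}n$.*

**Proof** Let $c$ be normalized. Put $\zeta_j=\min\{2,1/a_j\}$, with $1/0=\infty$, and $B=\{j:c_j\zeta_j>1\}$. If $B$ contained distinct indices $j$ and $p$, then $(\zeta_je_j+\zeta_pe_p)/2$ would be a point of $S$ with value greater than 1. So $|B|\le1$.

A $B$-solution outside $S$ has a single positive component $z_j\le\zeta_j$, with $j\notin B$. Its value is therefore at most 1. Now apply Proposition 3 and (17) with $m=1$ and with $\varepsilon/12$ in place of $\varepsilon$. □

For comparison, unrestricted additional variables remove $1/\varepsilon$ from the exponent. This follows from the standard conversion of a dynamic program into a flow formulation [10].

**Proposition 4** *For $0<\varepsilon\le1$, some $Q$ with $PS\subseteq Q\subseteq(1+\varepsilon)PS$ is the projection of a polyhedron with $O(n/\varepsilon^5)$ variables and constraints.*

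**Proof** We may assume $K\le1/\varepsilon$. Let $M=\lceil K/\varepsilon\rceil$, and take nodes $(j,k,w)$ for integers $0\le j\le n$, $0\le k\le K$, and $0\le w\le M+K$. Join $(j-1,k,w)$ to $(j,k,w)$ by an arc with label 0. For $m=0,\dots,M$, join it to $(j,k+1,w+m)$, if that node exists, by an arc with label $\min\{1,m/(Ma_j)\}$. This label is 1 when $a_j=0$.

Send a unit flow from $(0,0,0)$ to layer $n$. Require $x_j$ to lie between 0 and the flow-weighted sum of the labels entering layer $j$. The label vector of every path belongs to $(1+\varepsilon)S$. Conversely, each $x\in S$ is dominated by the label vector of the path that uses $m=\lceil Ma_jx_j\rceil$ for its positive components. There are $O(nKM^2)$ arcs. □

## 5 Lower Bounds

In this section we exhibit many points that must be cut off, and we show that a valid inequality cuts off only a small fraction of them. This is a variant of the method of [8, 9].

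### 5.1 Cardinality Close to $1/\varepsilon$

We return to Example 1. The bound will also apply in the space of the traditional model with auxiliary 0-1 variables,

$$X=\{(x,y):\ x\text{ satisfies (1) and (3)},\ x\le y,\ y\in\{0,1\}^n,\ y(N)\le K\}.$$

**Theorem 3** *Consider the instance of Example 1 with $K>64$ and $n\ge2K$, and let $0<\varepsilon\le(1-4K^{-1/3})/K$. Suppose that a system of linear inequalities in $(x,y)$ is valid for $X$, and that all its solutions have $x\in(1+\varepsilon)PS$. Then the system has at least*

$$2^{-K}\Big(\frac{n-K}K\Big)^{K-\lceil K^{2/3}\rceil}$$

*inequalities. In particular, this number is a lower bound on $f(PS,\varepsilon)$.*

**Proof** Let $r=\lceil K^{1/3}\rceil$, $R=\lceil K^{2/3}\rceil$, and

$$\omega=\frac{r/R-r/K}{K-1}\le\frac r{RK}.$$

Since $K>64$, we have $r\le\frac54K^{1/3}$. Hence $(1+\varepsilon)\omega<2K^{-4/3}$, and (7) gives

$$K\varepsilon_r\ge1-\frac1r-\frac r{K-r}\ge1-2K^{-1/3}.$$

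It follows that $(1+\varepsilon)(1+\omega)<1+\varepsilon_r$.

For $T\subset E$ with $|T|=K-r$, let $y^T$ agree with $x^T$, except that $y^T_v=r/R$. By (6), each point $(x^T,y^T)/(1+\omega)$ violates some inequality of the system.

Fix one inequality $\alpha x+\beta y\le\alpha_0$ of the system, and let $\gamma=\alpha+\beta$. Let $E^*$ consist of $K$ indices of $E$ with the largest $\gamma_j$. Let $\gamma^*$ be the minimum of $\gamma$ on $E^*$, and let $\bar\gamma$ be its mean on $Z$. We claim that the inequality does not cut off the point of $T$ if $|T\cap E^*|\le K-R$.

Choose $J$ with $T\cap E^*\subseteq J\subseteq E^*$ and $|J|=K-R$. The coefficients on $T-J$ are at most $\gamma^*$, and those on $J-T$ are at least $\gamma^*$. So

$$\gamma(T)\le\gamma(J)+(R-r)\gamma^*. \tag{19}$$

Consider three points of $X$. The first is $x=y=\mathbf 1_{E^*}$. The second has $x_v=R/K$ and $y_v=1$, has $x_j=y_j=1$ on $J$ and on $R-1$ indices of $Z$ with the largest $\gamma_j$, and is zero elsewhere. The third is $x=y=\mathbf 1_Z$. Validity at these points gives

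$$\begin{aligned}
\gamma(J)+R\gamma^*&\le\alpha_0,\\
\gamma(J)+(R-1)\bar\gamma+\tfrac RK\alpha_v+\beta_v&\le\alpha_0,\\
(K-1)\bar\gamma&\le\alpha_0.
\end{aligned}$$

Adding them with multipliers $1-r/R$, $r/R$, and $\omega$, and using (19), we get

$$\alpha x^T+\beta y^T=\gamma(T)+\Big(r-\frac rK\Big)\bar\gamma+\frac rK\alpha_v+\frac rR\beta_v\le(1+\omega)\alpha_0.$$

This proves the claim.

A uniformly random $T$ contains a given set of $K-R$ indices with probability at most $(K/(n-K))^{K-R}$. Since $E^*$ has $2^K$ subsets, one inequality cuts off at most a fraction $2^K(K/(n-K))^{K-R}$ of the points. □

**Proof of Theorem 1(b)** For small $\varepsilon$, the value $K=\lfloor(1-5\varepsilon^{1/3})/\varepsilon\rfloor$ satisfies the hypotheses of Theorem 3. For large $n$, the resulting bound exceeds $n^{K-\lceil K^{2/3}\rceil-1}$. □

Proposition 1 and Theorem 3 show that the worst-case size changes abruptly near $K=1/\varepsilon$. Increasing $K$ by a factor $1+O(\varepsilon^{1/3})$ reduces it from at least $n^{(1-o(1))/\varepsilon}$ to at most $2n+2$.

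### 5.2 Cardinality Three

Next we show that Corollary 1 does not extend to $K=3$.

**Theorem 4** *Let $A\subseteq\{1,\dots,m\}$ have $M\ge2$ elements and contain no three distinct numbers in arithmetic progression. For every integer $q\ge2$ there is an instance with $K=3$ and $n=(q+3)M$ such that $f(PS,\varepsilon)\ge2^{-M}q^{M/4}$ whenever $0<\varepsilon<1/(128m+1)$.*

**Proof** Let $b=16m$. For each $i\in A$, take a set $E_i$ of $q$ indices of weight $4i$. Take also three indices $i^-$, $i^+$, and $i^*$, of weights $4i-1$, $4i+1$, and $b-8i$. For each choice $T=\{j_i:i\in A\}$ with $j_i\in E_i$, define

$$x^{(i)}=e_{j_i}+e_{i^*}+\tfrac12(e_{i^-}+e_{i^+}),\qquad x^T=\frac1M\sum_{i\in A}x^{(i)}.$$

Let $N_T$ be the support of $x^T$. We first show that

$$\sum_{j\in N_T}(a_j+b)x_j+x(T)\le4b \tag{20}$$

is valid for $S$. It suffices to consider $x\in S$ supported on a set $P\subseteq N_T$ with $|P|=3$.

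The first sum in (20) is at most $4b-|a(P)-b|$. Indeed, if $a(P)\le b$, this follows from $ax\le a(P)$. Otherwise it follows from

$$b(3-x(P))\ge\sum_{j\in P}a_j(1-x_j)\ge a(P)-b.$$

So it is enough to check that $|P\cap T|\le|a(P)-b|$. If $P$ has no starred index, or has at least two, then $|a(P)-b|\ge3$. Otherwise $P$ consists of some $i^*$ and two unstarred indices associated with $i',i''\in A$. If $i'+i''\ne2i$, then $|a(P)-b|\ge2\ge|P\cap T|$. If $i'+i''=2i$, then $i'=i''=i$, and either $P\cap T=\emptyset$ or $|P\cap T|=|a(P)-b|=1$. This proves (20).

At $x^T$ the left side of (20) equals $4b+1$. With $\rho=1+1/(8b)$, it follows that $x^T/\rho\notin(1+\varepsilon)PS$.

Let $\alpha x\le\alpha_0$ be valid for $S$, so that $\alpha_0\ge0$. For each $i$, fix $p_i\in E_i$ with the largest coefficient. If $j_i\ne p_i$, then

$$\alpha x^{(i)}\le\tfrac12\alpha(e_{j_i}+e_{p_i}+e_{i^*})+\tfrac12\alpha(e_{i^-}+e_{i^+}+e_{i^*})\le\alpha_0.$$

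In every case, $x^{(i)}$ is the average of the two vectors $e_{j_i}+e_{i^\pm}+e_{i^*}$, whose weights are $b\pm1$. Hence $\alpha x^{(i)}\le(1+1/(2b))\alpha_0$.

The inequality can therefore cut off $x^T/\rho$ only if $j_i=p_i$ for more than $M/4$ values of $i$. This holds for at most a fraction $2^Mq^{-M/4}$ of the choices $T$. □

Behrend [2] proved that $\{1,\dots,m\}$ has a subset of size at least $m\,e^{-O(\sqrt{\log m})}$ with no three distinct numbers in arithmetic progression. Taking $m=\lfloor1/(130\varepsilon)\rfloor$ and $q$ large, we have

**Corollary 2** *For every sufficiently small $\varepsilon$, there are instances with $K=3$ and arbitrarily large $n$ for which*

$$\log_n f(PS,\varepsilon)\ge\varepsilon^{-1}e^{-O(\sqrt{\log(1/\varepsilon)})}. \qquad\square$$

## 6 Further Research

Theorem 1 determines the worst-case exponent up to a constant factor. The following questions remain open:

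- Is the worst-case exponent $(1+o(1))/\varepsilon$?
- For fixed $K\ge3$, is it $o(1/\varepsilon)$? For $K=3$, Theorem 4 shows that a positive answer would imply that progression-free sets have density tending to zero.
- How well do the lifted cover inequalities of [6] approximate $PS$ on their own?

For a problem with several nonnegative knapsack constraints, Theorem 1(a) can be applied to each row. This approximates the intersection of the single-row polytopes, which may be larger than the convex hull of the feasible set. It would be interesting to find the exponent for that hull as a function of the number of rows. Finally, our proofs use down-monotonicity, and they do not cover negative knapsack coefficients.
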